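\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tu}{\widetilde u}
\newcommand{\ty}{\widetilde y}
\newcommand{\bb}{\bar\beta}
\newcommand{\ubar}{\bar u}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[A midpoint proof of small-horizon uniqueness]
{A midpoint proof of small-horizon uniqueness\\
in the optimal control of the transmission rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49J15, 37N25, 92D30}
\keywords{Optimal Control, Uniqueness, Compartmental Epidemics}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Freddi on compartmental epidemics in a
closed population. It states that the optimal control of the transmission
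rates is unique when the time horizon is small, the cost of the controls is a
positively weighted sum of powers with exponents in $(1,2]$, and the cost of
the state is $C^1$ with a state gradient that is Lipschitz uniformly in time.
We compare two controls with their average by means of one scalar Gronwall
inequality, without optimality conditions or adjoint states. The comparison
gives an explicit smallness condition, under which it also proves existence.
An example with a time-dependent, nonconvex state cost shows that some
smallness condition is necessary.
\end{abstract}

\maketitle

\section{Introduction}

In the compartmental models that descend from the work of Kermack and
McKendrick \cite{KMK}, social distancing is described by a control acting on
the transmission rate. Freddi \cite{Freddi} brought many such models,
including SIR, SIRS, SEIR and several models of COVID-19, into the common form
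\begin{equation}\label{state}
\begin{cases}
\dot s=-s\,(\bb-u)\cdot x+\rho r\\
\dot x=s\,\big((\bb-u)\cdot x\big)\,\e_1+Mx\\
\dot r=\sigma\cdot x-\rho r\\
s(0)=s_0,\ x(0)=x_0,\ r(0)=r_0
\end{cases}
\end{equation}
on a time interval $I=[0,t_f]$, where $\e_1=(1,0,\dots,0)\in\R^n$. Here
\begin{itemize}
\item $s$ and $r$ are the susceptible and recovered fractions of the
population, and $x\in\R^n$ lists the exposed and infected ones;
\item $\bb$ is the vector of natural transmission rates, and the control
$u(t)\in\R^n$ is the amount by which they are lowered;
\item the matrix $M$, the vector $\sigma$ and the scalar $\rho$ govern the
progression of the disease, recovery and loss of immunity.
\end{itemize}
The cost to be minimized is
\begin{equation}\label{cost}
J(u)=\int_0^{t_f}\big(\nu(t,x)+g(u)\big)\,dt,\qquad
g(u)=\sum_{i=1}^nC_iu_i^{q_i},\quad C_i>0.
\end{equation}
Theorem 5.2 of \cite{Freddi} asserts that the minimizer is unique for small
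$t_f$, provided that $q_i\in(1,2]$ and that $\nu\ge0$ is $C^1$ with
$\partial\nu/\partial x$ Lipschitz in $x$, uniformly in $t$.

The proof in \cite{Freddi} follows a method of Fister, Lenhart and McNally
\cite{FLM}. Pontryagin's principle gives a forward--backward system for the
states and the costates, and two solutions of this system are compared in
exponentially weighted integral norms. The comparison can be shortened by
treating the system as a fixed point problem, as in the analysis of the
forward--backward sweep by McAsey, Mou and Han \cite{MMH}; see \cite{Soma} for
a recent result of this kind in epidemiology. Small-horizon uniqueness theorems
for partial differential equations (\cite{KW,EK}) also start from first order
optimality conditions. On this route one has to derive the conditions, bound
the costates, and estimate the differences of the states, of the costates and
of the controls in terms of one another.

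In this paper we prove the theorem without any optimality condition. Replacing
two controls $u,\tu$ by their average lowers the mean control cost by at least
a fixed multiple of $\int|u-\tu|^2dt$. We show that it raises the mean state
cost by at most $O(t_f)$ times the same integral. Hence, for small $t_f$, two
different controls cannot both be optimal. The argument needs only Taylor's
formula in finite dimensions and one use of Gronwall's inequality. In
particular, the state is never differentiated with respect to the control.

The underlying ideas have precedents. Ebenbeck and Knopf
\cite[Section 5.5]{EK} motivate their uniqueness theorem by noting that a short
horizon makes the problem close to a strictly convex one. Tr\'elat, Zeng and
Zhang \cite{TZZ} obtain uniqueness for a control problem for the viscous
Burgers equation from strict convexity of the cost on a ball. Polyak's
convexity principle \cite{Polyak} rests on the same competition between strong
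convexity and a quadratic error at a midpoint. Finally, Gronwall estimates for
second differences of trajectories, taken with respect to the initial point,
are the classical way to prove semiconcavity of value functions
\cite[Chapter 7]{CS}. What we do is to take the second difference with respect
to the control, and to estimate it together with the first difference in a
single scalar quantity.

To keep the paper self-contained, Section \ref{swp} checks that the state is
well defined. The uniqueness theorem is proved in Section \ref{suni}.
Uniqueness for arbitrary $t_f$ was left open in \cite[Remark 5.3]{Freddi}. In
Section \ref{sex} we show that it can fail for a time-dependent, nonconvex
$\nu$ that satisfies all the hypotheses made there.

\section{Well-posedness of the state equations}\label{swp}

Throughout the paper we assume that $\rho\ge0$, that $\sigma\in[0,\infty)^n$,
that the off-diagonal entries of $M=(m_{ij})$ are nonnegative, and that the
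\emph{closed population assumption}
\begin{equation}\label{closed}
\sum_{i=1}^nm_{ih}+\sigma_h+\mu_h=0,\qquad h=1,\dots,n,
\end{equation}
holds with death rates $\mu_h\ge0$. The controls are the elements of
$L^\infty(I;K)$, where
$$
K=\prod_{i=1}^n[0,\ubar_i],\qquad 0<\ubar_i\le\bb_i\le1.
$$
We put $y=(s,x,r)$, write \eqref{state} as $\dot y=f(y,u)$, $y(0)=y_0$, and
assume that $y_0$ belongs to the simplex
$$
\Sigma=\Big\{(s,x,r)\in[0,\infty)^{n+2}\ :\ s+\sum_{i=1}^nx_i+r\le1\Big\}.
$$
This contains the setting of \cite{Freddi}. Further conditions imposed there,
such as triangularity of $M$ and $x_{01}>0$, will not be needed.

\begin{proposition}\label{wp}
For every control $u$, problem \eqref{state} has exactly one absolutely
continuous solution on $I$. It is Lipschitz continuous and takes values in
$\Sigma$.
\end{proposition}

\begin{proof}
Uniqueness holds because $f$ is locally Lipschitz. For existence, replace
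$(\bb-u)\cdot x$ in \eqref{state} by $\min\{|(\bb-u)\cdot x|,1\}$, which
changes nothing on $\Sigma$. The new right-hand side is locally Lipschitz in
$y$ with linear growth, uniformly in $t$, so the new problem has a solution $y$
on $I$. This solution satisfies $\dot y=B(t)y$ for a bounded matrix $B(t)$ with
nonnegative off-diagonal entries. For large $c$, the function $\e^{ct}y$ then
solves a linear system with the nonnegative matrix $B(t)+c\,\mathrm{Id}$, and
Picard iteration gives $y\ge0$. By \eqref{closed}, the sum of the components of
$y$ has derivative $-\mu\cdot x\le0$. Thus $y$ stays in $\Sigma$, solves
\eqref{state} and has a bounded derivative.
\end{proof}

In particular $x(t)\in[0,1]^n$, so that \eqref{cost} defines a function of the
control alone for every continuous $\nu:I\times[0,1]^n\to\R$. An \emph{optimal
solution} is a minimizer of $J$ in $L^\infty(I;K)$ together with its state.

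\section{Uniqueness for a superlinear cost}\label{suni}

We use $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|$ for the norm
of $L^2(I;\R^n)$.

\subsection{A three-point inequality}

Let $G$ be a $C^1$ map on a convex subset of a Euclidean space. We call
$\Lambda$ a \emph{$C^{1,1}$ bound} for $G$ if $DG$ is bounded by $\Lambda$ and
is $\Lambda$-Lipschitz. In this case any three points $a,b,c$ of the domain
satisfy
\begin{equation}\label{three}
|G(a)+G(b)-2G(c)|\le\Lambda\big(|a+b-2c|+|a-b|^2\big).
\end{equation}
Indeed, expand $G(a)$ and $G(b)$ at $m=(a+b)/2$. The linear terms cancel, so
that $|G(a)+G(b)-2G(m)|\le\frac{\Lambda}{4}|a-b|^2$. It remains to add
$2|G(m)-G(c)|\le\Lambda|a+b-2c|$.

The map $f$ is a polynomial in $(y,u)$, so it has a $C^{1,1}$ bound $A$ on the
compact convex set $\Sigma\times K$. The constant $A$ does not depend on $t_f$,
on $y_0$ or on the cost.

\subsection{The uniqueness theorem}

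\begin{theorem}\label{main}
Under the assumptions of Section \ref{swp}, let the cost be \eqref{cost} with
$q_i\in(1,2]$ for $i=1,\dots,n$. Let $\nu\in C^1(I\times[0,1]^n)$, with
$\partial\nu/\partial x$ Lipschitz in $x$ uniformly in $t$, so that the
functions $\nu(t,\cdot)$ have a common $C^{1,1}$ bound $L$. If $t_f$ is so
small that
\begin{equation}\label{small}
3AL\,t_f\,\e^{3At_f}<\kappa:=\tfrac14\min_iC_iq_i(q_i-1),
\end{equation}
then there is exactly one optimal solution.
\end{theorem}

The same $A$, $L$ and $\kappa$ remain valid when the horizon is shortened.
Hence, for given data, \eqref{small} holds for all sufficiently small $t_f$,
and Theorem \ref{main} contains \cite[Theorem 5.2]{Freddi}.

\begin{proof}
Let $u,\tu$ be two controls. Then $w=(u+\tu)/2$ is a control too. Denote by
$y,\ty,z$ the states of $u,\tu,w$, and set
$$
\varphi=|y+\ty-2z|+|y-\ty|^2 .
$$
This function is Lipschitz on $I$ and $\varphi(0)=0$. We apply \eqref{three} to
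$f$ at the points $a=(y,u)$, $b=(\ty,\tu)$, $c=(z,w)$. Since $u+\tu-2w=0$, we
have $|a+b-2c|+|a-b|^2=\varphi+|u-\tu|^2$. Therefore, almost everywhere,
\begin{align*}
\dot\varphi&\le|f(a)+f(b)-2f(c)|+2|y-\ty|\,|f(a)-f(b)|\\
&\le A\big(\varphi+|u-\tu|^2\big)+2A|a-b|^2
\le3A\big(\varphi+|u-\tu|^2\big),
\end{align*}
and Gronwall's inequality gives
\begin{equation}\label{gron}
\varphi\le3A\,\e^{3At_f}\|u-\tu\|^2\qquad\text{on }I.
\end{equation}

We turn to the cost. Regarding $\nu(t,\cdot)$ as a function of the whole state
and using \eqref{three} again, we find
$$
\nu(t,y)+\nu(t,\ty)-2\nu(t,z)\ge-L\varphi .
$$
Since $q_i\le2$, the second derivative of $C_i\xi^{q_i}$ is at least $4\kappa$
for $0<\xi\le1$. So the continuous function $g-2\kappa|\cdot|^2$ is convex on
$K$, and
$$
g(u)+g(\tu)-2g(w)\ge2\kappa\big(|u|^2+|\tu|^2-2|w|^2\big)=\kappa|u-\tu|^2 .
$$
Adding the last two inequalities, integrating and using \eqref{gron}, we obtain
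\begin{equation}\label{key}
J(u)+J(\tu)-2J(w)\ge\delta\,\|u-\tu\|^2,\qquad
\delta:=\kappa-3AL\,t_f\,\e^{3At_f}>0.
\end{equation}
If $u$ and $\tu$ are both optimal, the left-hand side is at most zero. Hence
$u=\tu$ almost everywhere and $y=\ty$, which proves uniqueness.

For existence, note that $J$ is bounded below and that, by \eqref{key}, a
minimizing sequence is a Cauchy sequence in $L^2$. Its limit is a control, and
the corresponding states converge uniformly by \eqref{gron}. Since $g$ and
$\nu$ are Lipschitz, the limit is optimal.
\end{proof}

\begin{remark}
Condition \eqref{small} does not involve the initial data. It also holds on any
prescribed horizon once all the weights $C_i$ are large enough. Under
\eqref{small}, taking $\tu$ in \eqref{key} to be the optimal control $u^*$
gives the error bound $\delta\|u-u^*\|^2\le J(u)-J(u^*)$ for every control $u$.
\end{remark}

\section{An example of non-uniqueness}\label{sex}

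This section is not needed for Theorem \ref{main}. Optimal control problems
with nonlinear state equations are known to admit several minimizers in other
settings (\cite{Pighin,CH}). In the present one there is an explicit example,
based on the equality case of Wirtinger's inequality \cite[Section 7.7]{HLP}.
We use the SI model, that is, \eqref{state} with
\begin{equation}\label{SI}
n=1,\qquad M=\sigma=\mu=\rho=0,\qquad s_0=x_0=\tfrac12,\quad r_0=0,
\end{equation}
and with any $0<\ubar\le\bb<1$.

\begin{proposition}
Assume \eqref{SI} and let $g(u)=u^2$. For every $t_f>0$ there is a nonnegative
$\nu\in C^\infty(I\times[0,1])$, depending on $t_f$, for which there are
infinitely many optimal controls.
\end{proposition}

\begin{proof}
Here $s=1-x$ and $\dot x=(\bb-u)x(1-x)$, so that
$$
\log\frac{x(t)}{1-x(t)}=\bb t-U(t),\qquad U(t):=\int_0^tu(\tau)\,d\tau .
$$
In particular $x$ stays in the interval $[\frac12,(1+\e^{-\bb t_f})^{-1}]$.
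Choose $\ell\in C^\infty([0,1])$ equal to $\log\frac{x}{1-x}$ on this interval,
put $\omega=\pi/(2t_f)$, and define
$$
\nu(t,x)=N-\omega^2\big(\bb t-\ell(x)\big)^2
$$
with $N$ so large that $\nu\ge0$. For every control,
$$
J(u)-Nt_f=\int_0^{t_f}\big(\dot U^2-\omega^2U^2\big)\,dt
=\int_0^{t_f}\big(\dot U-\omega U\cot\omega t\big)^2\,dt\ge0 .
$$
Indeed, the two integrands differ by the derivative of
$\omega U^2\cot\omega t$. This function vanishes at $t_f$, and it tends to zero
as $t\to0$ because $0\le U(t)\le t$. The last integral is zero for each of the
controls $u(t)=\alpha\cos\omega t$ with $0\le\alpha\le\ubar$, so all of them
are optimal.
\end{proof}

\section{Conclusions and perspectives}

For exponents in $(1,2]$ and a state cost with a uniform $C^{1,1}$ bound, we
derived existence and uniqueness of the optimal solution on a small horizon
from the midpoint inequality \eqref{key}. The epidemic structure was used only
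to keep the states in a compact convex set. The proof therefore applies to any
other system whose trajectories remain in such a set and whose dynamics has a
$C^{1,1}$ bound there, jointly in the state and the control.

By Section \ref{sex}, the hypotheses on the cost do not suffice for uniqueness
on every horizon. The state cost of that example depends on time and is not
convex in $x$. We have not settled uniqueness on long horizons for convex,
time-independent costs, such as $\nu(x)=x$ or $\nu(x)=x^2$ in the SIR model.

\begin{thebibliography}{99}

\bibitem{CS}
P.~Cannarsa and C.~Sinestrari.
\newblock {\em Semiconcave functions, Hamilton--Jacobi equations, and optimal
control}.
\newblock Birkh\"auser, Boston, 2004.

\bibitem{CH}
C.~Christof and D.~Hafemeyer.
\newblock On the nonuniqueness and instability of solutions of tracking-type
optimal control problems.
\newblock arXiv:2007.08250, 2020.

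\bibitem{EK}
M.~Ebenbeck and P.~Knopf.
\newblock Optimal control theory and advanced optimality conditions for a
diffuse interface model of tumor growth.
\newblock arXiv:1903.00333, 2019.

\bibitem{FLM}
K.~R. Fister, S.~Lenhart, and J.~S. McNally.
\newblock Optimizing chemotherapy in an {HIV} model.
\newblock {\em Electron. J. Differential Equations}, No.~32, 12 pp., 1998.

\bibitem{Freddi}
L.~Freddi.
\newblock Optimal control of the transmission rate in compartmental epidemics.
\newblock {\em Math. Control Relat. Fields}, 12(1):201--223, 2022.
\newblock Statements are numbered as in arXiv:2007.00318.

\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\newblock {\em Inequalities}.
\newblock Cambridge University Press, second edition, 1952.

\bibitem{KMK}
W.~O. Kermack and A.~G. McKendrick.
\newblock A contribution to the mathematical theory of epidemics.
\newblock {\em Proc. Roy. Soc. London Ser. A}, 115(772):700--721, 1927.

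\bibitem{KW}
P.~Knopf and J.~Weber.
\newblock Optimal control of a Vlasov--Poisson plasma by fixed magnetic field
coils.
\newblock {\em Appl. Math. Optim.}, 2018. doi:10.1007/s00245-018-9526-5.

\bibitem{MMH}
M.~McAsey, L.~Mou, and W.~Han.
\newblock Convergence of the forward-backward sweep method in optimal control.
\newblock {\em Comput. Optim. Appl.}, 53(1):207--226, 2012.

\bibitem{Pighin}
D.~Pighin.
\newblock Nonuniqueness of minimizers for semilinear optimal control problems.
\newblock arXiv:2002.04485, 2020.

\bibitem{Polyak}
B.~T. Polyak.
\newblock Convexity of nonlinear image of a small ball with applications to
optimization.
\newblock {\em Set-Valued Anal.}, 9:159--168, 2001.

\bibitem{Soma}
M.~Soma, P.~Sawadogo, Y.~F. Bacye, E.~Bako, M.~Sissao, M.~Sarigda, and
A.~Kiemde.
\newblock Optimal One Health control of antimicrobial resistance: a household
mean-field model with community feedback and parameters from Burkina Faso.
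\newblock arXiv:2611.16617, 2026.

\bibitem{TZZ}
E.~Tr\'elat, X.~Zeng, and C.~Zhang.
\newblock Global exponential turnpike properties for optimal control of the
viscous Burgers equation.
\newblock arXiv:2607.28042, 2026.

\end{thebibliography}
\end{document}
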